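# Exact Minimization of Cut Functions in Õ(r) Rounds of Subproblems r Times Smaller

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition methods minimize a graph cut by repeatedly solving cut problems on parts of the graph. Their known bounds on the number of rounds needed for an exact solution are polynomial in the size of the graph or of the interface between the parts, even with two parts. We show that this dependence becomes polylogarithmic when the algorithm chooses the parts adaptively. For every directed graph with $n$ vertices and integer capacities, and every $r\le n$, a randomized algorithm finds an exact minimum cut and maximum flow in $\tilde O(r)$ rounds. A round solves cut problems on disjoint regions of at most $\lceil n/r\rceil$ vertices, and coordinates them with near-linear work and polylogarithmic depth. For a graph of size $N$ with polynomially bounded capacities, this gives $\tilde O(N/S)$ rounds on machines with memory $S\ge N^{\Omega(1)}$ each and near-linear total memory. The result extends to sums of integer-valued submodular functions of bounded arity.

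## 1 Introduction

A set-function $F:2^V\to\mathbb R$ is submodular if $F(A)+F(B)\ge F(A\cup B)+F(A\cap B)$ for all $A,B\subseteq V$. The main large-scale example is the graph cut problem

$$\min_{A\subseteq V}\ F(A):=\kappa(A)-u(A). \tag{1}$$

Here $\kappa(A)$ is the capacity of the arcs leaving $A$ in a directed graph $G=(V,E)$, and $u(A)=\sum_{v\in A}u_v$. This is the minimum source–sink cut problem, with the terminal arcs encoded in $u$.

When a graph is too large to be treated at once, it is split into regions whose problems are solved separately and then reconciled. The main cost is the number of times this must be repeated. Sesh Kumar, Bach and Pock [1] proposed box-constrained total variation to reduce the number of discrete oracle calls in decomposition methods. They left open how this compares with dedicated region-based algorithms such as [6]. We ask how many rounds of small problems are needed to solve the large one exactly.

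**Our problem setting and approach.** The capacities $c_e\ge 0$ and the entries of $u$ are integers of absolute value at most $U$. We write $n=|V|$, $N=n+|E|$ and $\lambda=\log(2NU)$. The notation $\tilde O$ hides powers of $\lambda$.

For $R\subseteq V$, let $\kappa_R$ be the cut function of the subgraph induced by $R$. The *discrete oracle* for $R$ receives a vector $u'$ and solves

$$\min_{A\subseteq R}\ \kappa_R(A)-u'(A). \tag{2}$$

As in [1], it also returns a dual certificate, here a flow. Given $r$, a *round* consists of two steps:

- a *coordination step*, which is a parallel (PRAM) computation of depth $\tilde O(1)$, with work and memory $\tilde O(N)$;
- one oracle call for each of a family of disjoint regions, each with at most $\lceil n/r\rceil$ vertices.

The coordination step may read the whole graph, and the regions may change between rounds.

We first give a constrained total variation method for an arbitrary decomposition. After $T$ iterations it solves, to high precision, a relaxation that ignores jumps of size $\tilde O(1/T)$ between regions. We then construct a decomposition for which jumps of size $1/(r\lambda^{O(1)})$ are harmless. The construction uses the same method as its only solver.

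**Related work.** The accelerated bound of [1] on the discrete gap is of order $\Delta\sqrt n/t$, where $\Delta$ measures the base polytopes. It guarantees exactness after order $n$ iterations when degrees and weights are bounded. Projection methods [3, 4, 5] converge linearly, with rates polynomial in $n$. Shekhovtsov and Hlaváč [6] need at most $2b^2+1$ sweeps, where $b$ is the number of boundary vertices. Delong and Boykov [7] select regions dynamically, without a bound of the kind proved here.

Maximum flow has almost-linear and, recently, near-linear sequential algorithms [8, 9], which use random access to the whole graph. For general graphs and near-linear total memory, the best parallel round bound we know is $\tilde O(\sqrt n)$, from interior-point methods [10]. Haeupler, Jiang and Saranurak [14] reduce parallel maximum flow to the acyclic case with overhead $n^{o(1)}$.

Our vertex order and auxiliary stars follow the sequential $\tilde O(n^2)$ algorithm of Bernstein, Blikstad, Li, Saranurak and Tu [12], which builds on [11, 13]. We also use the cut-matching game [16, 17] and a regularizer of the type introduced by Sherman [15] (see also [25]). What is new is the solver of Section 3.1, which treats all arcs inside regions exactly, and its combination with these tools so that only moves between regions are charged.

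**Contributions.** Our main result is the following.

**Theorem 1.** *For every $r\in\{1,\dots,n\}$, a randomized algorithm finds an exact minimizer of (1) and an integral maximum flow in $r\lambda^{O(1)}$ rounds, with probability at least $1-1/N$. All numbers used have $O(\lambda)$ bits.*

Thus polylogarithmically many rounds suffice when a region may contain a fixed fraction of the vertices. Section 4 gives three consequences.

- Sums of integer-valued submodular functions of at most $q$ variables each are minimized exactly in $\tilde O(q^2r)$ rounds.
- With polynomially bounded capacities, $\tilde O(N/S)$ machines of memory $S\ge N^{\Omega(1)}$ compute a maximum flow in $\tilde O(N/S)$ communication rounds. On sparse graphs this improves on $\tilde O(\sqrt n)$ whenever $S\ge n^{1/2+\Omega(1)}$.
- With polynomially bounded capacities, one machine with memory $S$ and disk blocks of size $B$ needs $\tilde O(N^2/(SB))$ block transfers.

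These are asymptotic results. The power of $\lambda$ is large, and the total coordination work is $\tilde O(rN)$. The gain is in rounds and local memory, and we claim no gain in sequential running time.

## 2 Review of Cut Functions and Their Certificates

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. For an arc $e=(x,y)$, let $(\nabla w)_e=w_x-w_y$. "With high probability" means with failure probability at most $(2NU)^{-k}$, for any prescribed constant $k$. Auxiliary networks always have size $\tilde O(N)$ and data with $O(\lambda)$ bits.

**Primal and dual values.** A *flow* is any vector $0\le g\le c$; conservation is not required. Its divergence $\operatorname{div}g$ is outflow minus inflow. Define

$$C(A)=\kappa(A)+u^+(V\setminus A)+u^-(A)=F(A)+u^+(V),$$

$$\operatorname{val}(g)=u^+(V)-(u-\operatorname{div}g)^+(V).$$

The function $\operatorname{val}$ is concave and vanishes at $0$. It is 1-Lipschitz in $\operatorname{div}g$ for the $\ell_1$-norm. The max-flow min-cut theorem states that $\min C=\max\operatorname{val}$. A *certificate* is a maximizer of $\operatorname{val}$.

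**Residual problem.** Given $g$, assign capacity $c_e-g_e$ to each arc and $g_e$ to its reverse, and replace $u$ by $u-\operatorname{div}g$. This leaves $F$ unchanged and replaces $C$ by $C-\operatorname{val}(g)$. Each $\kappa_R$ changes by a modular function, so the oracles (2) also serve for residual graphs.

**Constrained total variation.** For $t>0$ and $a_v>0$, consider

$$\min_{w\in[0,1]^R}\ t\sum_{e\text{ inside }R}c_e(\nabla w)_e^++\sum_{v\in R}(a_vw_v^2+b_vw_v). \tag{3}$$

**Proposition 1** ([19, 20]). *On disjoint regions, $k$ rounds determine the minimizers of (3) within $2^{-k}$ in each coordinate.*

**Proof.** We use the level-set theorem ([20], [2, Chapter 8]). If $w^*$ minimizes the objective over $[l,h]^R$ and $l<\alpha<h$, then every minimizer $A$ of $t\kappa_R(A)+\sum_{v\in A}(2a_v\alpha+b_v)$ satisfies $\{w^*>\alpha\}\subseteq A\subseteq\{w^*\ge\alpha\}$.

Take $\alpha=(l+h)/2$. Then $w^*\in[\alpha,h]^A\times[l,\alpha]^{R\setminus A}$. On this box, arcs between $A$ and $R\setminus A$ contribute linear terms. We obtain two independent problems of the same form, on intervals of half the length. ∎

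**Walks and rounding.** The next two tools are variants of those in [21] and [22].

**Proposition 2.** *Let the entries of $u$ and $g$ be multiples of $2^{-k}$, with $k=O(\lambda)$. Each of the following takes one coordination step.*

*(a) With high probability, we obtain weighted walks of total weight at least $\operatorname{val}(g)$ that load each arc by at most $g$. The weight starting at $v$ is at most $u_v^+$, and the weight ending at $v$ is at most $u_v^-$. The weights are multiples of $2^{-k}$, and the number of walks is linear in the size of the network. Their endpoints are listed, and their arc loads under any other weights can be computed in one coordination step.*

*(b) If $u$ and $c$ are integral, we obtain an integral flow of value at least $\operatorname{val}(g)$.*

**Proof.** (a) Let $d=\operatorname{div}g$. Attach to each $v$ a pendant incoming arc of weight $d_v^+$ and a pendant outgoing arc of weight $d_v^-$. Regard each arc as a weighted walk, and always discard closed walks. At each original vertex $v$, the walks ending there and those starting there have the same total weight $m_v$.

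Label each walk *early* or *late* by an independent fair coin. At each $v$, concatenate as much weight as possible of the early walks ending at $v$ with the late walks starting at $v$. This is done by merging two lists of prefix sums. Each walk takes part at no more than one vertex. The number of walks does not increase, and the weights stay on the grid.

With probability at least $1/4$, both lists have weight at least $m_v/2$. Hence $\sum_v m_v$ shrinks by a factor $7/8$ in expectation, and with high probability it is zero after $O(\lambda)$ repetitions. Each repetition is a sparse linear substitution. Reversing the substitutions gives the loads for any weights.

Finally, reduce the weights so that the bounds $u^+$ and $u^-$ hold. The remaining weight is at least

$$\sum_v\big[\min(d_v^+,u_v^+)-(d_v^--u_v^-)^+\big]=\operatorname{val}(g).$$

The equality holds at each vertex, as the four sign cases show.

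(b) Add a root and an arc from it to each $v$, carrying the signed amount $d_v$. This gives a circulation. If $k\ge1$, the arcs carrying odd multiples of $2^{-k}$ form an undirected Eulerian graph. Split it into closed trails, and push $2^{-k}$ around each trail.

No arc value crosses an integer. Capacities are therefore respected, and $\operatorname{val}$ is affine in the pushes. For each trail, choose a direction that does not decrease it. This lowers $k$ by one, and we repeat. ∎

## 3 Exact Minimization with Adaptive Decompositions

### 3.1 Single decomposition

Fix a network and a partition of its vertices into regions. Let $X$ be the set of arcs between different regions. For $w\in[0,1]^V$, define

$$f(w)=\sum_{e\notin X}c_e(\nabla w)_e^++\langle u^+,1-w\rangle+\langle u^-,w\rangle,$$

$$C_\theta(w)=f(w)+\sum_{e\in X}c_e\big((\nabla w)_e-\theta\big)^+.$$

The function $f$ separates over regions, and $C_0$ is the Lovász extension of $C$. For $z\in\mathbb R^X$ and $e=(x,y)\in X$, set

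$$\Phi(w,z)=f(w)+\langle z,\nabla w\rangle,\qquad Q(w)_e=w_x^2+w_y^2.$$

> **Algorithm 1: Reweighted constrained total variation**
>
> 1. **Input:** $\theta\in(0,1)$, and $\zeta>0$ smaller than every capacity (arcs of capacity zero are deleted).
> 2. Set $T=\lceil(64\log(c_{\max}/\zeta)+68)/\theta\rceil$, $w_{-1}=w_0=0$ and $z_0=\zeta\mathbf 1$.
> 3. For $t=1,\dots,T$, compute:
>    - $h_t=2\nabla w_{t-1}-\nabla w_{t-2}-Q(w_{t-1})+Q(w_{t-2})$ on $X$;
>    - $z_t=z_{t-1}\exp(h_t/64)$, clipped coordinatewise to $[\zeta,c_e]$;
>    - the minimizer $w_t$ over $[0,1]^V$ of $\ \Omega_t(w)=\sum_{i=1}^t\Phi(w,z_i)+\langle z_t,Q(w)\rangle+\zeta\|w\|_2^2$.
> 4. Let $\bar w,\bar z$ be the averages over $t=1,\dots,T$. Set $g=\bar z$ on $X$. Inside the regions, let $g$ be the certificates for $u'=u-\operatorname{div}\bar z$.
> 5. **Output:** $(\bar w,g)$.

Each $w_t$ solves one problem of the form (3) per region.

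**Proposition 3.** *Let $\theta,\delta\in(0,1)$ be at least $2^{-O(\lambda)}$. For a suitable $\zeta=2^{-O(\lambda)}$, Algorithm 1 runs in $O(\lambda^2/\theta)$ rounds and gives*

$$C_\theta(\bar w)\le\operatorname{val}(g)+\delta.$$

**Proof.** Write $p_t=\nabla w_t$, $q_t=Q(w_t)$ and $d_t=Q(w_t-w_{t-1})$, all on $X$. Let $\Delta$ denote a backward difference in $t$, and let $|z|=\|z\|_1$. Fix $w\in[0,1]^V$ and $\zeta\le z\le c$.

*The $w$-steps.* Strong convexity gives $\Omega_{t-1}(w_t)\ge\Omega_{t-1}(w_{t-1})+\langle z_{t-1},d_t\rangle$. Hence

$$\Omega_t(w_t)-\Omega_{t-1}(w_{t-1})\ge\Phi(w_t,z_t)+\langle\Delta z_t,q_t\rangle+\langle z_{t-1},d_t\rangle.$$

We have $\Omega_0(w_0)=0$, $\Omega_T(w_T)\le\Omega_T(w)$ and $\sum_t\langle\Delta z_t,q_t\rangle=\langle z_T,q_T\rangle-\sum_t\langle z_{t-1},\Delta q_t\rangle$. Summing over $t$ therefore gives

$$\sum_t[\Phi(w_t,z_t)-\Phi(w,z_t)]\le2|z_T|+\zeta|V|+\sum_t\langle z_{t-1},\Delta q_t-d_t\rangle. \tag{4}$$

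*The $z$-steps.* Let $\mathrm{KL}(a|b)=\sum_e[a_e\log(a_e/b_e)-a_e+b_e]$ and $k_t=\mathrm{KL}(z_t|z_{t-1})$. The point $z_t$ maximizes $\langle h_t,\cdot\rangle-64\,\mathrm{KL}(\cdot|z_{t-1})$ over the box, so

$$\langle h_t,z-z_t\rangle\le64[\mathrm{KL}(z|z_{t-1})-\mathrm{KL}(z|z_t)-k_t].$$

Moreover, $\Phi(w_t,z)-\Phi(w_t,z_t)=\langle p_t,z-z_t\rangle$ and $p_t=h_t+\Delta p_t-\Delta p_{t-1}+\Delta q_{t-1}$. Summing by parts and adding (4), we obtain

$$\begin{aligned}\sum_t[\Phi(w_t,z)-\Phi(w,z_t)]\le{}&64[\mathrm{KL}(z|z_0)-\mathrm{KL}(z|z_T)]+\zeta|V|+R_1+R_2\\&-\sum_t\big[64k_t+\langle z_{t-1},d_t\rangle\big],\end{aligned}\tag{5}$$

where

$$R_1=2|z_T|+\langle z_{T-1},\Delta q_T\rangle+\langle\Delta p_T,z-z_T\rangle+\langle q_{T-1},z\rangle,$$

$$R_2=\sum_{t<T}\big[\langle\Delta p_t,\Delta z_{t+1}\rangle-\langle\Delta q_t,\Delta z_t+\Delta z_{t+1}\rangle\big].$$

*The remainders.* Since $\|h_t\|_\infty\le5$, each coordinate of $z_t$ changes by less than a factor $2$ over two steps. Thus $R_1\le8|z_T|+4|z|$.

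On each arc, $|\Delta p_t|\le\sqrt{2d_t}$ and $|\Delta q_t|\le2\sqrt{2d_t}$. The contribution of an arc to term $t$ of $R_2$ is therefore at most

$$\sqrt{2d_t}\,(3|\Delta z_{t+1}|+2|\Delta z_t|)\le z_{t-1}d_t+\frac{9(\Delta z_{t+1})^2+4(\Delta z_t)^2}{z_{t-1}}.$$

For scalars, $\mathrm{KL}(a|b)\ge(a-b)^2/(2\max(a,b))$. Summed over arcs, the last fraction is thus at most $36k_{t+1}+16k_t$. So the second line of (5) absorbs $R_2$.

Finally, $\mathrm{KL}(z|z_0)\le|z|\log(c_{\max}/\zeta)$, and $\mathrm{KL}(z|z_T/2)\ge0$ implies $\mathrm{KL}(z|z_T)\ge|z_T|/2-|z|$. The right side of (5) is therefore at most $T\theta|z|+\zeta|V|$. By convexity,

$$\Phi(\bar w,z)-\theta|z|\le\Phi(w,\bar z)+\zeta|V|.$$

The maximum of the left side over $z$ is at least $C_\theta(\bar w)-2\zeta|X|$. By duality inside the regions, $\min_w\Phi(w,\bar z)=\operatorname{val}(g)$. We choose $\zeta$ with $\zeta(|V|+2|X|)\le\delta/2$.

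*Precision.* We compute each $w_t$ within $\gamma$ by Proposition 1, and store $z_t$ with relative error $\gamma$. In the analysis, $w_t$ remains the exact minimizer for the stored $z_1,\dots,z_t$. The errors then amount to perturbing $h_t$ by $O(\gamma)$, which adds $O(\gamma\,c(E))$ to the averaged bound. Averaging the approximate $w_t$ changes $C_\theta$ by $O(\gamma(c(E)+\|u\|_1))$. We also round $g$ down to a fine dyadic grid. With $\gamma=2^{-O(\lambda)}$, these errors total at most $\delta/2$. Each of the $O(\lambda/\theta)$ iterations takes $O(\lambda)$ rounds. ∎

### 3.2 Decompositions from ordered partitions

Suppose that there were $r$ ordered regions and that all arcs between them pointed forward. Adding $\theta$ times the region index to $w$ would then cancel the ignored jumps, while moving $w$ by at most $\theta r$. We now introduce a structure, adapted from [12], that pays for the backward arcs.

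Let $L=O(\lambda)$ be a positive integer with $c(E)<2^L$. Let $\omega\in(0,1]$ be a parameter, fixed in Section 4. A *hierarchy of height $j\le L$* consists of:

- ordered partitions $\mathcal P_1,\dots,\mathcal P_j$ of $V$;
- arc sets $E_1,\dots,E_j\subseteq E$;
- a set $D_j\subseteq E$ of *pending* arcs.

Let $\rho_i(v)$ be the index of the part of $\mathcal P_i$ containing $v$, and let $\rho_0$ be a fixed numbering of $V$. Order $V$ lexicographically by $(\rho_j,\dots,\rho_0)$. A *level-$i$ cell* is a class of vertices with the same $(\rho_j,\dots,\rho_i)$, so it is an interval of this order. We require:

> **(H)** Every arc whose tail comes after its head either is pending, or belongs to some $E_i$ and has both ends in one level-$i$ cell.

For $j=0$, this holds with $D_0=E$.

The network $G_j$ adds to $G$ one *hub* for each part of each $\mathcal P_i$. The hub is joined in both directions to each vertex $v$ of its part. Both arcs have capacity $\omega$ times the total capacity of the arcs of $E_i$ with tail $v$.

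For $P\subseteq V$, the network $G_j[P]$ consists of the arcs of $G$ inside $P$, together with private copies of the hubs whose parts meet $P$ and their arcs to and from $P$. For disjoint sets $P$, these networks use disjoint arcs of $G_j$. We write $D_j[P]$ for the pending arcs inside $P$.

**Proposition 4.** *Let $P\subseteq V$, $u\in\mathbb R^P$ and $\varepsilon\in(0,1)$, with $\varepsilon,\omega\ge2^{-O(\lambda)}$. Extend $u$ by zero on hubs, and let $C(A)=\kappa_P(A)-u(A)+u^+(P)$. In $O(r\lambda^3/(\varepsilon\omega))$ rounds, we can find $A\subseteq P$ and a flow $g$ in $G_j[P]$ with*

$$\operatorname{val}(g)\ge(1-\varepsilon)C(A)-\varepsilon\big(1+c(D_j[P])\big).$$

*Disjoint sets $P$ can be treated in the same rounds.*

**Proof.** Cut $P$, in the order of the hierarchy, into at most $r$ consecutive regions of at most $\lceil n/r\rceil$ vertices. Let $\pi(v)\in\{0,\dots,r-1\}$ be the region index. Each hub is a singleton region, handled in the coordination step.

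Apply Proposition 3 with $\theta=\varepsilon\omega/(13rL)$ and $\delta=\varepsilon$, obtaining $(w,g)$. On $P$, put $w'=w+\theta\pi$ and $A_\alpha=\{w'>\alpha\}$.

Let $Z$ be a nonempty intersection of $P$ with a level-$i$ cell, where $1\le i\le j$. Let $h$ be the hub of the part of $\mathcal P_i$ containing $Z$, and let $\sigma_Z=\max_Z\pi-\min_Z\pi$. Define $I_Z$ as the interval with center $w_h+\theta\min_Z\pi$ and radius $6\theta\sigma_Z/\omega$.

At each level the sets $Z$ are disjoint intervals of $P$, so $\sum_Z\sigma_Z\le r$. Hence the set

$$J=[\theta r,1]\setminus\bigcup_Z I_Z$$

has measure at least $1-\theta r-12\theta rL/\omega\ge1-\varepsilon$. We bound $\int_JC(A_\alpha)\,d\alpha$ term by term.

Within $J$, a vertex $v$ is outside $A_\alpha$ for a measure at most $1-w_v$, and inside for a measure at most $w_v$. These match the unary terms of $f$.

An arc $e=(x,y)$ is cut when $\alpha\in[w'_y,w'_x)$. If $\pi(x)=\pi(y)$, this interval has length $(\nabla w)_e^+$. If $\pi(x)<\pi(y)$, its length is at most $((\nabla w)_e-\theta)^+$. Both bounds match the terms of $C_\theta$.

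If $\pi(x)>\pi(y)$, the length exceeds $((\nabla w)_e-\theta)^+$ by at most $2\theta(\pi(x)-\pi(y))$. For pending arcs, this excess costs at most $2\theta r\,c(D_j[P])$ in total. For any other such arc, (H) gives a level $i$ with $e\in E_i$ and a set $Z\ni x,y$ of that level. Then $\sigma_Z\ge1$, and the excess length is at most $2\theta\sigma_Z$. There are two cases.

- If $|w_x-w_h|\ge\theta+2\theta\sigma_Z/\omega$, one of the two arcs between $x$ and $h$ contributes at least $2\theta\sigma_Z/\omega$ per unit of capacity to $C_\theta(w)$. The share $\omega c_e$ of its capacity pays for the excess of $e$.
- Otherwise, $w'_x$ is within $4\theta\sigma_Z/\omega$ of the center of $I_Z$. Then $[w'_x-2\theta\sigma_Z,w'_x]\subseteq I_Z$, so the excess lies outside $J$.

It follows that

$$\int_JC(A_\alpha)\,d\alpha\le C_\theta(w)+\varepsilon\,c(D_j[P]).$$

Since $C\ge0$, the best superlevel set of $w'$ satisfies the claim. It is found by sorting and prefix sums. ∎

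### 3.3 Building the next partition

Suppose that $D_j\neq\varnothing$. Let $\mu_v$ be the total capacity of the pending arcs with tail $v$, so that $\mu$ is integral and $\mu(V)=c(D_j)$. We seek parts in which this mass can be moved freely.

Let $\tau$ be a sufficiently large integer of order $\lambda^2$. Set $\beta=1/(200\tau)$ and $d=\lceil L/\beta\rceil$, and let $\varphi$ be the largest power of two that is at most $1/(2d)$.

Algorithm 2 starts with the single part $V$ and treats all current parts simultaneously. Its matrices are indexed by the vertices of $P$ with $\mu_v>0$.

> **Algorithm 2: Split or mix a part $P$ of mass $M=\mu(P)$**
>
> Set $\Pi_0=I$. For $t=1,\dots,\tau$:
>
> 1. Draw a vector $\xi$ of independent random signs. Write $\mu=a+b$ on $P$, with $a,b\ge0$ and $a(P)=b(P)=M/2$, putting $a$ on the largest entries of $\Pi_{t-1}\xi$ and $b$ on the smallest.
> 2. Apply Proposition 4 with $\varepsilon=\beta\varphi/3$ to each of $u=\varphi(a-b)$ and $u=\varphi(b-a)$.
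> 3. If either call gives $C(A)\le u^+(P)-\beta\varphi M$, replace $P$ by $(P\setminus A,\,A)$, in this order, and restart on both parts.
> 4. Otherwise, form the matrix $W_t$ described below. Set $K_t=\frac12(I+\operatorname{diag}(\mu)^{-1}W_t)$ and $\Pi_t=K_t\Pi_{t-1}$.
>
> A part that completes all $\tau$ steps is final.

We now define $W_t$. The quantities $1$, $u^+(P)$ and $c(D_j[P])$ are all at most $M$. In step 4, both calls therefore give $\operatorname{val}(g)\ge u^+(P)-2\beta\varphi M$.

Apply Proposition 2(a) to each flow, divide the weights by $\varphi$, and add trivial walks of weights $\min(a,b)$. This gives partial transport plans from $a$ to $b$ and from $b$ to $a$. Each has mass at least $M/2-2\beta M$ and loads arcs by at most $1/\varphi$ times their capacity. Complete both plans to their full marginals with $O(|P|)$ *artificial* entries, and let $W_t$ be the sum of the two.

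Both marginals of $W_t$ equal $\mu$, and its artificial mass is at most $4\beta M$. In particular, $K_t$ is stochastic and preserves $\mu$.

**Proposition 5.** *Fix $\gamma=2^{-O(\lambda)}$. With high probability, $r\lambda^{O(1)}/\omega$ rounds give an ordered partition $\mathcal P$ and a set $\Gamma\subseteq V$ with the following properties.*

*(i) The arcs from later to earlier parts have total capacity at most $\mu(V)/4$.*

*(ii) $\mu(V\setminus\Gamma)\le\mu(V)/4$.*

*(iii) Let $0\le a,b\le\mu$ be supported on $\Gamma$, with $a(P)=b(P)$ for all $P\in\mathcal P$. One coordination step gives a nonnegative vector on the arcs of $G_j$, at most $\chi$ times their capacities, whose divergence is within $\gamma$ of $a-b$ in $\ell_1$-norm. Here $\chi=O(\lambda\tau/\varphi)$ does not depend on $\omega$ or $r$.*

**Proof.** *Splits.* The test in step 3 says that $u(A)\ge\kappa_P(A)+\beta\varphi M$. Since $u(P)=0$ and $|u|\le\varphi\mu$, we also have

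$$u(A)\le\varphi\min\{\mu(A),\mu(P\setminus A)\}.$$

So both new parts have mass at least $\beta M$, and $\kappa_P(A)\le\varphi M/2$. Masses are positive integers below $2^L$, so there are at most $d$ generations of splits. Each generation creates backward capacity at most $\varphi\mu(V)/2$, which proves (i). There are $O(d\tau)$ successive calls to Proposition 4, which gives the round bound.

*Mixing.* Consider step $t$ on a part $P$. Let $p_x=\Pi_{t-1}(x,\cdot)-\mu/M$ and $\Psi_{t-1}=\sum_x\mu_x\|p_x\|_2^2$. Then $\sum_x\mu_xp_x=0$ and $\Psi_0\le2M$. Convexity and the parallelogram identity give

$$\Psi_{t-1}-\Psi_t\ge\tfrac14\sum_{x,y}W_t(x,y)\|p_x-p_y\|_2^2.$$

If the part splits, set $\Psi_t=0$. The inequality then holds for any choice of the two full transport plans.

Let $\nu_x=\langle p_x,\xi\rangle$. Every entry of $W_t$ joins opposite sides of a weighted median $\nu_*$, so

$$\sum_{x,y}W_t(x,y)(\nu_x-\nu_y)^2\ge2\sum_x\mu_x(\nu_x-\nu_*)^2\ge2\sum_x\mu_x\nu_x^2.$$

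The sum $\sum_x\mu_x\nu_x^2$ has expectation $\Psi_{t-1}$ and never exceeds $n\Psi_{t-1}$. By Hoeffding's inequality, there is $H=O(\lambda)$ such that $(\nu_x-\nu_y)^2\le H\|p_x-p_y\|_2^2$ for all pairs, except with probability at most $1/(2n)$. Conditionally on the past, we obtain

$$\mathbb E\,\Psi_t\le\Big(1-\frac1{4H}\Big)\Psi_{t-1}.$$

At most $2n$ parts ever occur. With high probability, every final part therefore has $\Psi_\tau\le(100M)^{-2}$. Since positive masses are at least $1$, this implies

$$\Pi_\tau(x,y)\le1.01\,\mu_y/M\quad\text{for all }x,y. \tag{6}$$

*The set $\Gamma$.* In a final part, consider the stationary Markov chain $Y_0,\dots,Y_\tau$ with initial law $\mu/M$ and successive kernels $K_\tau,\dots,K_1$. Call a trajectory *genuine* if it uses no artificial entry. This fails with probability at most $2\beta\tau=1/100$.

Put $v$ in $\Gamma$ if the trajectory is genuine with probability at least $0.9$, both given $Y_0=v$ and given $Y_\tau=v$. By Markov's inequality, the excluded mass is at most $M/5$. This proves (ii).

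*Routing.* Let $a,b$ be as in (iii), and let $m=a(P)=b(P)$. Give each genuine trajectory a base weight equal to $M$ times its probability. Form two families by multiplying the base weights by $a_{Y_0}/\mu_{Y_0}$ and by $b_{Y_\tau}/\mu_{Y_\tau}$, respectively. Each family has total weight at least $0.9m$.

Let $\alpha$ be the end marginal of the first family and $\alpha'$ the start marginal of the second. By (6), both are at most $1.01\,m\mu/M$. Hence $\min(\alpha,\alpha')$ has mass at least $1.8m-1.01m\ge m/2$.

Scale the first family down at its ends, and the second at its starts, so that both marginals become $\min(\alpha,\alpha')$. Together, the two families now transport some $a'\le a$ to some $b'\le b$, of mass at least $m/2$.

All weights are at most the base weights. Each family thus uses at most half of each genuine entry of each $W_t$. After replacing entries by their walks, the two families load arcs by at most $2\tau/\varphi$ times their capacity. The usage of each entry is computed by one forward and one backward recursion through the $\tau$ sparse kernels, and Proposition 2(a) gives the loads. Repeating $O(\lambda)$ times on the remaining demands proves (iii), since different final parts use disjoint arcs.

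*Precision.* The kernel computations use $O(\lambda)$ bits. They involve only substochastic matrices and multipliers in $[0,1]$, so their additive errors can be made smaller than any prescribed $2^{-O(\lambda)}$. Such errors add a negligible term to the recursion for $\Psi_t$. In (ii) and (iii), they are covered by the slack in the constants and by $\gamma$. ∎

## 4 Theoretical Analysis

Let $\omega$ be the largest power of two that is at most $1/(\chi L)$. There is no circularity, because $\chi$ does not depend on $\omega$. Every call to Propositions 4 and 5 below takes $r\lambda^{O(1)}$ rounds.

**Proposition 6.** *With high probability, $r\lambda^{O(1)}$ rounds give a set $A\subseteq V$ and an integral flow $g$ in $G$ with $\operatorname{val}(g)\ge C(A)/5$.*

**Proof.** *Building the hierarchy.* Start from $D_0=E$. Given a hierarchy of height $j$ with pending arcs, apply Proposition 5 and set $\mathcal P_{j+1}=\mathcal P$. Let $E_{j+1}$ consist of the arcs of $D_j$ with tail in $\Gamma$. Let $D_{j+1}$ consist of the other arcs of $D_j$ and all arcs from later to earlier parts of $\mathcal P$.

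To check (H), take an arc that is backward in the new order. If its ends lie in different parts of $\mathcal P$, it is pending. Otherwise it was already backward. If it was in $D_j$, it is now pending, or it belongs to $E_{j+1}$ and lies inside a level-$(j+1)$ cell. If it was not in $D_j$, its ends still share a cell of the same level as before.

By (i) and (ii), $c(D_{j+1})\le c(D_j)/2$. Hence $D_j=\varnothing$ for some $j\le L$. Proposition 4, with $P=V$ and $\varepsilon=0.1$, then gives a set $A$ and a flow in $G_j$ of value at least $0.9\,C(A)-0.1$.

*Removing the hubs.* We treat the levels $i=j,\dots,1$ in turn. Suppose that the current vector is at most $\rho$ times the capacities of $G_i$.

At each level-$i$ hub, decrease the larger of the inflow and the outflow until the two agree. This does not decrease $\operatorname{val}$. Indeed, decreasing the inflow removes as much of $(u-\operatorname{div}g)^+$ at the hub as it can create elsewhere, and decreasing the outflow creates none.

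The level-$i$ hubs now carry demands as in Proposition 5(iii), scaled by $\rho\omega$. Route these demands in $G_{i-1}$. The new vector is at most $\rho(1+\omega\chi)\le\rho(1+1/L)$ times the capacities, and its value drops by $O(\gamma)$.

We end with a vector on $G$ bounded by $(1+1/L)^Lc\le3c$. Divide it by $3$, round it down to a fine dyadic grid, and apply Proposition 2(b). By concavity and $\operatorname{val}(0)=0$, for small enough $\gamma$ the resulting integral flow satisfies

$$\operatorname{val}(g)\ge0.3\,C(A)-0.1.$$

If $C(A)\ge1$, this proves the claim. If $C(A)=0$, take $g=0$. ∎

**Proof of Theorem 1.** Apply Proposition 6. If $C(A)=0$, stop. Otherwise pass to the residual problem and repeat. The residual graph is always formed from the original graph and the accumulated flow, so its size stays $O(N)$ and its data have $O(\lambda)$ bits.

The nonnegative integer $\min C$ is initially at most $nU$, and each repetition multiplies it by at most $4/5$. It is zero after $O(\lambda)$ repetitions. Weak duality then gives $\operatorname{val}(g)\le0$, so Proposition 6 returns a set with $C(A)=0$.

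At termination, $A$ minimizes $F$ and the accumulated flow is a certificate. Proposition 2(a) converts the certificate into an integral source–sink maximum flow. A union bound gives the probability. ∎

**Guarantees for sums of submodular functions.** We combine Theorem 1 with the graph approximation used by Axiotis, Karczmarz, Mukherjee, Sankowski and Vladu [18].

**Theorem 2.** *Let $F=\sum_{i=1}^pF_i$. Suppose that each $F_i$ is submodular, takes integer values in $[-U,U]$, vanishes at $\varnothing$, and depends on a known set $V_i$ of at most $q$ elements. Suppose that an oracle returns a minimizer and the minimum of $F_i$ plus any modular function. Put $N=n+pq^2$.*

*Then, with high probability, an exact minimizer of $F$ is found using $q^2r\lambda^{O(1)}$ rounds on auxiliary graphs with vertex set $V$, together with $O(q^2\lambda)$ parallel batches of at most $q^2$ oracle calls per summand.*

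**Proof.** Let $\Lambda=4pq^6$. We maintain integral bases $s_i$ of $\Lambda F_i$, initialized by the greedy algorithm. That is, $H_i=\Lambda F_i-s_i$ is nonnegative and vanishes at $\varnothing$ and $V_i$. Large modular terms let the oracle evaluate $F_i$ and compute

$$h_i(x,y)=\min\{H_i(A):x\in A,\ y\notin A\}.$$

Let $A_{xy}$ attain this minimum. Give the arc $(x,y)$ capacity $\lfloor h_i(x,y)/q^2\rfloor$, and let $\kappa_i$ be the resulting cut function on $V_i$. Then

$$\kappa_i\le H_i\le q^2\kappa_i+q^4.$$

The first inequality holds because at most $q^2$ arcs leave $A$, each of capacity at most $H_i(A)/q^2$. For the second, write $A=\bigcup_{x\in A}\bigcap_{y\notin A}A_{xy}$. A nonnegative submodular function is subadditive under both unions and intersections, so $H_i(A)\le\sum_{x\in A,\,y\notin A}h_i(x,y)$.

Let $s=\sum_is_i$ and $\eta=\Lambda\min F+s^-(V)\ge0$. Apply Theorem 1 to $\kappa=\sum_i\kappa_i$ and $u=-s$, obtaining $A$ and a certificate $g=(g_i)$. Then

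$$\eta\le\Lambda F(A)+s^-(V)\le q^2C(A)+pq^4. \tag{7}$$

Replace $s_i$ by $s_i+\operatorname{div}g_i$, which is again a base because $\kappa_i\le H_i$. This lowers $\eta$ by $\operatorname{val}(g)=C(A)$. In particular, $C(A)$ is at most the value of $\eta$ before the update.

By (7), we reach $\eta\le2pq^4$ after $O(q^2\lambda)$ updates. The next set $A$ then satisfies $\Lambda(F(A)-\min F)\le2pq^6+pq^4<\Lambda$. Since $F$ is integer-valued, $A$ is optimal. ∎

**Guarantees with limited memory.** In the massively parallel model, each machine stores $S$ words and exchanges at most $S$ words per communication round. In the external-memory model, one machine stores $S$ words and accesses a disk in blocks of $B$ words. We assume that $S/B$ is at least a sufficiently large constant.

**Corollary 3.** *Let $U\le N^{O(1)}$ and $S\le N$. With high probability, an exact minimum cut and maximum flow can be computed:*

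*(a) in $\tilde O(N/S)$ communication rounds on $\tilde O(N/S)$ machines, provided that $S\ge N^\delta$ for a fixed $\delta>0$;*

*(b) with $\tilde O(N^2/(SB))$ block transfers.*

*The same bounds hold for maximum bipartite matching, and for the problem of Theorem 2 when $q$ is constant and the summands are given by tables.*

**Proof.** Replace each vertex by a directed cycle with one copy per incident arc, and attach its modular term to one copy. Give the cycle arcs a capacity larger than $c(E)+\|u\|_1$. Minimizers do not split cycles, and a certificate restricts to a certificate for the original graph.

The new graph has size $O(N)$ and bounded degree. For a suitable $r=O(N/S)$, every region therefore fits in memory, where it is solved by any linear-space maximum flow algorithm. Sorting groups the regions into batches of size at most $S$.

A PRAM step with $\tilde O(N)$ processors and memory can be simulated in $O(1/\delta)$ communication rounds [23], or by a constant number of external sorts and scans [24]. Each round of Theorem 1 thus costs $\tilde O(1)$ communication rounds, or $\tilde O(N/B)$ block transfers. ∎

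## 5 Conclusion

With adaptively chosen regions, the number of rounds needed for an exact cut is at most linear in the ratio of graph size to region size, up to logarithmic factors. Our argument does not cover a prescribed decomposition, and it loses a factor $q^2$ for summands of arity $q$. It remains open whether the dependence on $r$ can be made sublinear, and whether the logarithmic factors can be reduced enough for practical use.
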